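# On the Smallest Regular Solution of Soft $k$-Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to lower-order factors, how far the closed-form global solution of Soft $k$-Means (S$k$M) can be improved in polynomial time. That solution places the prototypes on a regular simplex whose orientation is arbitrary and whose size can exceed the optimum by a factor of $k-1$. We prove that the smallest size is NP-hard to approximate within $k^{1/2-\varepsilon}$. Under the Exponential Time Hypothesis, even the ratio $\sqrt{k}/(\log k)^{1/2+\varepsilon}$ is impossible. Both bounds persist if the simplex may have any fixed condition number and may leave a small constant fraction of the variance unexplained. We then give a randomized algorithm with ratio $O(\sqrt k)$, so the exponent $1/2$ is sharp. We also find the exact worst-case order of the smallest global solution for $n\ge 2k$ samples. Finally, we show that Left Stochastic Decomposability is NP-hard to decide, although its translation invariant version is a rank test.

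## I. Introduction

$k$-Means [2] represents each column of a data matrix $\mathbf X\in\mathbb R^{d\times n}$ by one of $k$ prototypes. Allowing convex combinations of prototypes gives the Soft $k$-Means problem [3], [4]:

$$
\min_{\mathbf F,\ \mathbf G\succeq0,\ \mathbf G\mathbf 1_k=\mathbf 1_n}\ \|\mathbf X-\mathbf F\mathbf G^\top\|_F^2, \tag{1}
$$

where $\mathbf F\in\mathbb R^{d\times k}$ holds the prototypes and $\mathbf G\in\mathbb R^{n\times k}$ holds the memberships.

Nie, Chen, Wang and Li [1] solved this non-convex problem in closed form. They project the centered data onto its leading $k-1$ principal directions and enclose the projections $\mathbf y_i$ in a ball of radius $r$. The prototypes are the vertices of any regular simplex circumscribed about this ball.

Say that a regular simplex with edge length $\sqrt2\rho$ has *size* $\rho$. If it contains the projections, the resulting membership vectors satisfy

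$$
\|\mathbf g_i-\mathbf g_{i'}\|=\|\mathbf y_i-\mathbf y_{i'}\|/\rho .
$$

The size is therefore exactly the factor by which differences between samples are damped. The closed form has $\rho=r\sqrt{k(k-1)}$, and none of its memberships exceeds $2/k$, however well clustered the data are. In the experiments of [1], it clusters worse than a local method.

The natural remedy is to rotate and translate the simplex so that it can shrink, which preserves global optimality. We determine how much this remedy can achieve.

**Contributions.**

- We prove that the smallest size of a regular global solution is NP-hard to approximate within $k^{1/2-\varepsilon}$. A bounded condition number, extra prototypes and a small excess loss do not help, even when all three are allowed together.
- We give an algorithm that returns a regular global solution within $O(\sqrt k)$ of the smallest size. Under the randomized Exponential Time Hypothesis (ETH), this ratio is optimal up to a factor $(\log k)^{1/2+\varepsilon}$.
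- For $n\ge2k$, we show that the smallest global solution, regular or not, has worst-case size $\Theta\big(r\sqrt{k\min\{k,\log(2n/k)\}}\big)$.

**Organization.** Section II describes earlier work, and Section III gives the notation and the algorithm. Section IV states the theorems and outlines the lower bound. Section V applies the results to the other models of [1], and Section VI concludes. Full proofs are in the Appendix.

## II. Prior Work

### A. Left Stochastic Clustering

Arora et al. [3] call a matrix $\mathbf K$ *$k$-LSDable* if $\mathbf K=\frac1c\mathbf G\mathbf G^\top$ for some $c>0$ and some membership matrix $\mathbf G\in\mathbb R^{n\times k}$. Their clustering method searches for a rotation that carries the data into the probability simplex. It is shown in [1] that, if translations are also allowed, decomposability becomes a rank condition. The achievable scale $c$ is not optimized there.

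Rotating vectors into an orthant is the completely positive factorization problem; see [5] for rank three. Membership in the completely positive cone is NP-hard [6], as is exact nonnegative matrix factorization [7]. Nonnegative Gram factorization with additional constraints is $\exists\mathbb R$-complete [8]. These results give no polynomial gap for the scale.

### B. Enclosing Simplices

Gale [9] showed that a set of unit diameter in $\mathbb R^{k-1}$ fits in a regular simplex of edge length $\sqrt{k(k-1)/2}$, which has the same order as the solution of [1]. Extremal bounds on the volume of enclosing simplices appear in [10], and minimizing that volume is NP-hard [11]. Panigrahy [12] approximates the smallest enclosing copy of a given shape under translations, and under rotations for certain axially symmetric shapes. We know of no earlier inapproximability factor for the smallest enclosing regular simplex.

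### C. Techniques

Encoding two-prover games in quadratic optimization over polytopes goes back to [13], [14]. We view Label Cover as a robust local test, following [15]. Randomizing the encoding of a witness is an idea from zero-knowledge proofs [16]. Here it turns one satisfying assignment into an entire orthogonal basis of prototypes.

The analysis of our algorithm uses the volume bound of Ball and Pajor [17]. The worst-case example uses the classical approximation of a ball by nets in orthogonal subspaces, in the spirit of [18].

## III. Notations and Algorithm

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf A\succeq0$ for entrywise nonnegativity, and $\mathbf a_-$ for the entrywise negative part $\max\{-\mathbf a,0\}$. The centering matrix is $\mathbf H_n=\mathbf I_n-\frac1n\mathbf 1_n\mathbf 1_n^\top$. The vector $\mathbf g_i$ is the $i$th row of $\mathbf G$. The *loss* is the objective in (1).

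Let the columns of $\mathbf B\in\mathbb R^{k\times(k-1)}$ be an orthonormal basis of $\mathbf 1_k^\perp$, where $k\geq 2$. The *size* and *condition number* of the prototypes are

$$
\rho(\mathbf F)=\sigma_1(\mathbf F\mathbf B),\qquad \operatorname{cond}(\mathbf F)=\frac{\sigma_1(\mathbf F\mathbf B)}{\sigma_{k-1}(\mathbf F\mathbf B)},
$$

with $\operatorname{cond}(\mathbf F)=\infty$ for affinely dependent prototypes. Neither depends on the choice of $\mathbf B$. The prototypes form a regular simplex exactly when $\operatorname{cond}(\mathbf F)=1$. Let $\rho^*(\mathbf X)$ be the smallest size of a regular global solution of (1).

Let $\bar{\mathbf x}$ be the sample mean, and let $\mathbf U$ hold the leading $k-1$ left singular vectors of $\mathbf X\mathbf H_n$. Put

$$
\mathbf Y=[\mathbf y_1,\dots,\mathbf y_n]=\mathbf U^\top\mathbf X\mathbf H_n,\qquad r=\max_i\|\mathbf y_i\|,\qquad w(\mathbf v)=\max_i|\mathbf v^\top\mathbf y_i|.
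$$

We assume $\sigma_{k-1}(\mathbf X\mathbf H_n)>\sigma_k(\mathbf X\mathbf H_n)$, where missing singular values are zero. This makes the principal subspace unique, implies $n\geq k$, and holds in all our constructions. By [1, Theorem 1 and Corollary 1] and the Eckart–Young theorem, a feasible pair is then globally optimal exactly when

$$
\mathbf F\mathbf G^\top=\mathbf U\mathbf Y+\bar{\mathbf x}\mathbf 1_n^\top. \tag{2}
$$

Thus global solutions correspond to simplices in $\mathbb R^{k-1}$ that contain every $\mathbf y_i$.

### B. Algorithm

The algorithm greedily collects orthogonal directions in which the data are thin. It then converts them into the facet normals of a regular simplex.

**Algorithm 1** (A small regular global solution)

1. Compute $\bar{\mathbf x}$, $\mathbf U$ and $\mathbf Y$.
2. For $\ell=k-1,\dots,1$:
   - Let $W_\ell\subseteq\mathbb R^{k-1}$ be the orthogonal complement of $\mathbf u_{\ell+1},\dots,\mathbf u_{k-1}$.
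   - For each of $\lceil44\log k\rceil$ independent standard Gaussian vectors $\mathbf z\in W_\ell$, maximize $\mathbf z^\top\mathbf v$ over $Z_\ell=\{\mathbf v\in W_\ell:w(\mathbf v)\le1\}$.
   - Normalize the longest maximizer to obtain the unit vector $\mathbf u_\ell$.
3. Put $\mathbf s=\sum_\ell\mathbf u_\ell$. Let $\mathbf B$ have rows $\mathbf b_j=\mathbf u_j-\mathbf s/(k+\sqrt k)$ for $j<k$, and $\mathbf b_k=-\mathbf s/\sqrt k$.
4. Put $h_j=\max_i(-\mathbf b_j^\top\mathbf y_i)$ and $\rho=\sum_jh_j$.
5. Return $\mathbf F=\mathbf U\mathbf B^\top(\rho\mathbf I_k-\mathbf h\mathbf 1_k^\top)+\bar{\mathbf x}\mathbf 1_k^\top$ and $\mathbf G^\top=(\mathbf B\mathbf Y+\mathbf h\mathbf 1_n^\top)/\rho$.

**Remark 1.**

- The algorithm uses one SVD and $O(k\log k)$ linear programs, each with fewer than $k$ variables and $2n$ inequalities. We treat these operations, Gaussian sampling and real arithmetic as exact.
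- The output is always globally optimal. Only the bound on its size is probabilistic.

## IV. Main Theory

### A. Our Results

**Theorem 1 (Lower bound).** *For every $\kappa\ge1$ there are $\eta>0$ and a deterministic reduction with the following properties. From a 3SAT formula of size $N$, it computes in polynomial time an integer $m$ with $8\le m\le N^{1+o(1)}$. Given any integer $T\ge5$, it then builds, in time $\operatorname{poly}(N,T)$, a rational matrix $\mathbf X\in\mathbb R^{k\times n}$ with*

$$
k=Tm,\qquad n=O_\kappa(k),\qquad \operatorname{rank}(\mathbf X\mathbf H_n)=k-1.
$$

*(a) If the formula is satisfiable, then $\rho^*(\mathbf X)\le\sqrt m$, and $\mathbf X^\top\mathbf X$ is $k$-LSDable.*

*(b) Otherwise $\mathbf X^\top\mathbf X$ is not $k$-LSDable, and every feasible pair with*

$$
\operatorname{cond}(\mathbf F)\le\kappa,\qquad\|\mathbf X-\mathbf F\mathbf G^\top\|_F^2\le\eta\|\mathbf X\mathbf H_n\|_F^2
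$$

*has $\rho(\mathbf F)\ge\sqrt k/2$. This bound holds for any number of prototypes, even if they lie in a larger Euclidean space containing the data.*

**Remark 2.** The size in (a) does not depend on $T$, while the bound in (b) grows like $\sqrt T$. Different choices of $T$ give the two parts of the next corollary.

**Corollary 1.** *Fix $\kappa\ge1$ and $\varepsilon>0$, and take $\eta$ from Theorem 1. Suppose that a polynomial-time algorithm always returns a feasible pair with condition number at most $\kappa$, loss within $\eta\|\mathbf X\mathbf H_n\|_F^2$ of the optimum of (1), and size at most $\alpha(k)\rho^*(\mathbf X)$.*

*(a) If $\alpha(k)=k^{1/2-\varepsilon}$, then $\mathrm P=\mathrm{NP}$.*

*(b) If $\alpha(k)=\sqrt k/(\log k)^{1/2+\varepsilon}$, then ETH is false.*

*The same conclusions hold for algorithms that only estimate $\rho^*(\mathbf X)$ within $\alpha(k)$.*

*Proof.* We may assume that $\varepsilon<1/2$ is rational and that $m$ is large. Whenever $\alpha(k)\sqrt m<\sqrt k/2$, the returned size or estimate decides satisfiability.

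For (a), take $T=m^{\lceil1/\varepsilon\rceil}$. Then $\sqrt m\le k^{\varepsilon/2}$, and the reduction runs in polynomial time.

For (b), take $T=2^{\lceil m^{1-\varepsilon}\rceil}$. Then $\sqrt m\le(\log_2k)^{1/(2-2\varepsilon)}$, and $\frac1{2-2\varepsilon}<\frac12+\varepsilon$. The total running time is $\operatorname{poly}(N)\,2^{O(m^{1-\varepsilon})}=2^{o(N)}$. By the sparsification lemma [19], this refutes ETH. ∎

For bounded-error randomized algorithms, the same proof gives $\mathrm{NP}\subseteq\mathrm{BPP}$ in (a) and refutes randomized ETH in (b). Algorithm 1 nearly attains these limits.

**Theorem 2 (Upper bound).** *Algorithm 1 returns a regular global solution of (1). With probability at least $1-1/k$, it satisfies*

$$
\rho(\mathbf F)\le C_0\sqrt k\,\rho(\mathbf F')\quad\text{for every global solution }(\mathbf F',\mathbf G'),
$$

*and*

$$
\rho(\mathbf F)\le C_0\,r\sqrt{k\min\{k,\log(2n/k)\}},
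$$

*where $C_0$ is an absolute constant.*

The second bound cannot be improved, even with unlimited computation and arbitrary simplices.

**Theorem 3 (Worst-case size).** *There is an absolute constant $c_0>0$ with the following property. For all $k\ge2$ and $n\ge2k$, some centered set of $n$ samples in the unit ball of $\mathbb R^{k-1}$ forces every global solution of (1) to satisfy*

$$
\rho(\mathbf F)\ge c_0\sqrt{k\min\{k,\log(2n/k)\}}.
$$

### B. Proof Sketch

Theorem 1 has two steps. The first builds a block of data in $\mathbb R^m$, with coordinates indexed by $0,\dots,m-1$. If the formula is satisfiable, the block lies in a rotated orthant. Otherwise, every linear function that is nearly nonnegative on the block depends only weakly on the last $m-1$ coordinates.

**Lemma 1 (One block).** *For every $\delta\in(0,1/4]$ there are $C\ge1$ and a polynomial-time reduction from 3SAT formulas of size $N$ to rational matrices $\mathbf P\in\mathbb R^{m\times n_0}$, with $8\le m\le N^{1+o(1)}$ and $n_0\le Cm$, such that the following hold.*

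*(i) Each column has zeroth entry $1$ and squared norm at most $C$. The columns have mean $\mathbf e_0$ and include $\mathbf e_0\pm\mathbf e_z$ for all $z\ne0$.*

*(ii) If the formula is satisfiable, some $\mathbf\Phi\in\{\pm1\}^{m\times m}$ satisfies*

$$
\mathbf\Phi^\top\mathbf\Phi=m\mathbf I_m,\qquad\mathbf\Phi\mathbf 1_m=m\mathbf e_0,\qquad\mathbf\Phi^\top\mathbf P\succeq0.
$$

*(iii) Otherwise, for all $\tau\in\mathbb R$ and $\mathbf v\perp\mathbf e_0$,*

$$
\|\mathbf v\|^2\le\delta m\tau^2+C\,\big\|\big(\mathbf P^\top(\tau\mathbf e_0+\mathbf v)\big)_-\big\|^2. \tag{3}
$$

The second step places $T$ copies of the block in orthogonal subspaces. In the satisfiable case, their orthants combine into a single orthant at no cost in size.

In the unsatisfiable case, (3) forces the membership functions to have positive offsets. After scaling by $\rho$, an offset of order $1/\sqrt k$ is needed on average, even when a function is spread over all the blocks. The offsets sum to $\rho$, which leads to the following bound.

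**Lemma 2 (Amplification).** *Let $\mathbf P$ satisfy (i) and (3), with $m\ge8$ and $\delta=1/(4\kappa^2)$. Let $k=Tm$ and $\mathbf X=\mathbf I_T\otimes\mathbf P$, possibly padded with zero rows. Every feasible pair, with any number of prototypes, that has condition number at most $\kappa$ and loss at most $k/(4C\kappa^2)$ has size at least $\sqrt k/2$.*

## V. Discussions

### A. The Closed-Form Solution

Suppose the samples are the vertices of a regular simplex of size $1$. Then $r=\sqrt{(k-1)/k}$, so the closed form of [1] has size at least $k-1$, while $\rho^*\le1$. Theorem 2 improves this ratio to $O(\sqrt k)$, and Corollary 1 excludes any smaller exponent.

Theorems 2 and 3 also show that the size $r\sqrt{k(k-1)}$ has the optimal worst-case order exactly when $n\ge e^{\Omega(k)}$.

### B. The Minimal Volume Model

The Minimal Volume Soft $k$-Means model of [1] penalizes the volume of the prototypes,

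$$
\frac{\sqrt k}{(k-1)!}\prod_{j=1}^{k-1}\sigma_j(\mathbf F\mathbf B).
$$

If $\operatorname{cond}(\mathbf F)\le\kappa$, each singular value lies in $[\rho(\mathbf F)/\kappa,\rho(\mathbf F)]$. Hence the minimum volume among global solutions with condition number at most $\kappa$ is NP-hard to approximate within $k^{(1/2-\varepsilon)(k-1)}$. Algorithm 1 approximates it within $(C_0\kappa\sqrt k)^{k-1}$.

Lemma 2 uses the bound on the condition number. We do not claim this threshold for unrestricted simplices.

### C. On Left Stochastic Clustering

Following [1], call $\mathbf X^\top\mathbf X$ *TI-LSDable* if some translate of the data has Gram matrix $\frac1c\mathbf G\mathbf G^\top$ for a membership matrix $\mathbf G\in\mathbb R^{n\times k}$.

**Corollary 2.** *Deciding whether a matrix is $k$-LSDable is NP-hard, even among TI-LSDable matrices. The largest scale $c$ of a translation invariant decomposition is NP-hard to approximate within $k^{1-\varepsilon}$.*

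*Proof.* Take $\mathbf X$ from Theorem 1. The centered prototypes of a regular global solution of size $\rho$ have Gram matrix $\rho^2\mathbf H_k$. Translating them by a vector of length $\rho/\sqrt k$ orthogonal to their span changes this matrix to $\rho^2\mathbf I_k$. The correspondingly translated data have Gram matrix $\rho^2\mathbf G\mathbf G^\top$. So every instance is TI-LSDable.

Conversely, a decomposition with scale $c$ makes the points $\mathbf g_i/\sqrt c$ congruent to the samples. Both sets have affine dimension $k-1$, so the congruence extends to the scaled probability simplex. This gives a regular global solution of size $1/\sqrt c$.

The largest scale is thus $\rho^*(\mathbf X)^{-2}$. Theorem 1 and Corollary 1 give the two claims. ∎

## VI. Conclusion

A global solution of Soft $k$-Means is easy to compute, but a small, well-conditioned one is hard to find. The approximation ratio of the closed-form solution can be reduced from order $k$ to order $\sqrt k$, and the exponent $1/2$ is optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Closing the remaining logarithmic gap under ETH is open.

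## Appendix

### A. Theorems

**Proof of Theorem 1.** Apply Lemma 1 with $\delta=1/(4\kappa^2)$. Put $\mathbf X=\mathbf I_T\otimes\mathbf P$ and $\mathbf t=\mathbf 1_T\otimes\mathbf e_0$. By (i), $\mathbf X$ has rank $k$ and $\mathbf t^\top\mathbf X=\mathbf 1_n^\top$, so $\operatorname{rank}(\mathbf X\mathbf H_n)=k-1$. Also $n\le Ck$ and $\|\mathbf X\mathbf H_n\|_F^2\le C^2k$.

Suppose the formula is satisfiable. Let $\mathbf F=\mathbf I_T\otimes\mathbf\Phi$ and $\mathbf G^\top=\mathbf F^\top\mathbf X/m$. By (ii),

$$
\mathbf G\succeq0,\qquad\mathbf G\mathbf 1_k=\mathbf X^\top\mathbf t=\mathbf 1_n,\qquad\mathbf F\mathbf G^\top=\mathbf X,\qquad\mathbf F^\top\mathbf F=m\mathbf I_k.
$$

This is a regular global solution of size $\sqrt m$, and $\mathbf X^\top\mathbf X=m\mathbf G\mathbf G^\top$.

Suppose the formula is unsatisfiable. Lemma 2 gives the size bound with $\eta=1/(4C^3\kappa^2)$.

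If $\mathbf X^\top\mathbf X=\frac1c\mathbf G\mathbf G^\top$ were a decomposition with $k$ clusters, then $\mathbf X=c^{-1/2}\mathbf Q\mathbf G^\top$ for an orthogonal matrix $\mathbf Q$. Hence $\sqrt c\,(\mathbf Q\mathbf 1_k)^\top\mathbf X=\mathbf 1_n^\top=\mathbf t^\top\mathbf X$. Since $\mathbf X$ has full row rank, $\sqrt c\,\mathbf Q\mathbf 1_k=\mathbf t$, and taking norms gives $c=T/k=1/m$. Then $c^{-1/2}\mathbf Q$ is a regular solution with zero loss and size $\sqrt m<\sqrt k/2$, a contradiction. ∎

**Proof of Theorem 2.** Put $a=1/(k+\sqrt k)$, so that $(k-1)a=1-1/\sqrt k$. This identity gives $\sum_j\mathbf b_j=0$. The matrix $\sum_j\mathbf b_j\mathbf b_j^\top$ is the identity on $\mathbf s^\perp$, and its eigenvalue on $\mathbf s$ is

$$
(1-(k-1)a)^2+\frac{k-1}k=1.
$$

Thus $\mathbf B^\top\mathbf 1_k=0$ and $\mathbf B^\top\mathbf B=\mathbf I_{k-1}$.

The $\mathbf y_i$ have mean zero and span $\mathbb R^{k-1}$, so $\rho>0$. Step 4 makes $\mathbf G$ nonnegative with unit row sums. Substitution gives (2) and $\mathbf F\mathbf B=\rho\mathbf U$. The output is therefore a regular global solution of size $\rho$.

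Since $w$ is a norm,

$$
\rho\le\sum_jw(\mathbf b_j)\le\sum_\ell w(\mathbf u_\ell)+\Big((k-1)a+\frac1{\sqrt k}\Big)w(\mathbf s)\le2\sum_\ell w(\mathbf u_\ell). \tag{4}
$$

Apply Lemma 3 in each round, conditionally on the earlier rounds. A round fails with probability at most $(21/22)^{44\log k}\le k^{-2}$. So, with probability at least $1-1/k$,

$$
w(\mathbf u_\ell)=O\big(\ell^{-1/2}\operatorname{vol}_\ell(Z_\ell)^{-1/\ell}\big)\quad\text{for all }\ell. \tag{5}
$$

We bound this volume in two ways.

First, let $(\mathbf F',\mathbf G')$ be any global solution, with mean membership vector $\bar{\mathbf g}'$. Put $\mathbf A=\mathbf U^\top\mathbf F'\mathbf H_k$. Its spectral norm is at most $\rho(\mathbf F')$, and (2) gives $\mathbf y_i=\mathbf A(\mathbf g'_i-\bar{\mathbf g}')$. Since $\|\mathbf g'_i-\bar{\mathbf g}'\|_1\le2$, we have $w(\mathbf v)\le2\|\mathbf A^\top\mathbf v\|_\infty$.

The projections of the columns of $2\mathbf A$ onto $W_\ell$ have squared norms summing to at most $4\ell\rho(\mathbf F')^2$. Lemma 6 with $p=2$ gives $\operatorname{vol}_\ell(Z_\ell)^{-1/\ell}=O(\rho(\mathbf F'))$. Now (4), (5) and $\sum_{\ell<k}\ell^{-1/2}\le2\sqrt k$ prove the first bound.

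Second, apply Lemma 6 to the projections of the $\mathbf y_i$ onto $W_\ell$, with $p=2+\log(n/\ell)$. As $(n/\ell)^{1/p}\le e$, we obtain

$$
\rho=O\Bigg(r\sum_{\ell<k}\sqrt{\frac{2+\log(n/k)+\log(k/\ell)}{\ell}}\Bigg)=O\Big(r\sqrt{k\log(2n/k)}\Big).
$$

The last step uses $\int_0^1\sqrt{\log(1/x)/x}\,dx<\infty$. Finally, $w(\mathbf u_\ell)\le r$, so (4) also gives $\rho\le2kr$. ∎

**Proof of Theorem 3.** Put $d=k-1$ and

$$
\ell=\max\big\{1,\ \min\{d,\lfloor\log_5(n/(2d))\rfloor\}\big\}=\Omega\big(\min\{k,\log(2n/k)\}\big).
$$

Split the coordinates into $\lceil d/\ell\rceil\le2d/\ell$ groups of at most $\ell$ coordinates. In each group, take a $\frac12$-net of the unit sphere with at most $5^\ell$ points, together with their negatives. For $\ell=1$, take just the $2d$ signed coordinate vectors. In either case there are at most $n$ points. Pad them with zeros to obtain $n$ centered samples.

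Every unit vector has norm at least $\sqrt{\ell/(2d)}$ on some group. Its inner product with some sample is therefore at least $r_0=\sqrt{\ell/(8d)}$. Hence the convex hull of the data contains the ball of radius $r_0$ about the origin. Every global solution has zero loss, so its simplex also contains this ball.

The gradient of the $j$th barycentric coordinate is the $j$th row of $\mathbf B(\mathbf F\mathbf B)^{-1}$. Its norm is at least $\sqrt{d/k}/\rho(\mathbf F)$. The coordinate is nonnegative on the ball, so its value at the origin is at least $r_0\sqrt{d/k}/\rho(\mathbf F)$. These $k$ values sum to one, which gives

$$
\rho(\mathbf F)\ge r_0\sqrt{kd}=\sqrt{k\ell/8}.\qquad ∎
$$

### B. Technical Lemmas

A *Label Cover* instance consists of a bipartite multigraph $(\mathcal A,\mathcal V,E)$, an alphabet $\Sigma$, and maps $\pi_e:\Sigma\to\Sigma$. A labeling satisfies an edge $e=(\alpha,v)$ if $\pi_e$ sends the label of $\alpha$ to the label of $v$. The *value* is the largest fraction of edges satisfied by one labeling.

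**Proof of Lemma 1.** Put $\beta=1/\lceil10/\delta\rceil$, and take the instance of Lemma 4 with $\nu=\beta^4/2$. Fix a power of two $q\ge\max\{8,|\Sigma|\}$ that satisfies the hypothesis of Lemma 5, and regard $\Sigma$ as a subset of $\mathbb F_q$. Let $\chi(x)=(-1)^{\operatorname{Tr}x}$. For $\mathbf s\in\{\pm1\}^{\mathbb F_q^*}$, define

$$
\operatorname{cor}(\mathbf s,\lambda)=\max_{\omega\in\mathbb F_q}\Big|\frac1{q-1}\sum_{a\ne0}s(a)\,\chi(\lambda a^3+\omega a)\Big|. \tag{6}
$$

All implied constants in this proof depend only on $\delta$.

*Coordinates.* Let $\Gamma=\mathbb F_q^\gamma$, where $\gamma$ is the least integer for which $\Gamma$ has at least $|\mathcal V|/\beta$ lines through the origin. Index the coordinates by $\Gamma$, so that $m=|\Gamma|=\Theta(|\mathcal V|)$.

Replace the instance by as many disjoint copies as possible while keeping the number of right vertices at most the number of lines. This preserves the value and the degrees. Assign a distinct line $\mathbb F_qz_v$ to each right vertex $v$. At most a $\beta$ fraction of the lines is unassigned, and $|\mathcal A|=D|\mathcal V|=\Theta(m)$.

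We identify a sign pattern $\mathbf s_v\in\{\pm1\}^{\mathbb F_q^*}$ with the vector in $\mathbb R^\Gamma$ that equals $s_v(a)$ at $az_v$ and is zero elsewhere.

*Columns.* For $\alpha\in\mathcal A$, call a family $\mathbf s=(\mathbf s_v)$ of sign patterns on its neighbors *invalid* if

$$
\max_{\mu\in\Sigma}\ \frac1D\sum_{e=(\alpha,v)}\operatorname{cor}(\mathbf s_v,\pi_e(\mu))\le2\beta.
$$

The columns of $\mathbf P$ are the vectors $\mathbf e_0\pm\mathbf e_z$ for $z\ne0$, together with

$$
\mathbf p_{\alpha,\mathbf s}=\mathbf e_0-\frac1{2\beta D(q-1)}\sum_{e=(\alpha,v)}\mathbf s_v
$$

for every $\alpha$ and every family $\mathbf s$ that is invalid at $\alpha$.

Each $\alpha$ has at most $2^{D(q-1)}$ families. So there are $O(m)$ columns, and they can be listed in polynomial time. Their squared norms are at most $1+(2\beta)^{-2}$. Negating a family preserves invalidity, so the mean column is $\mathbf e_0$. This proves (i).

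*Satisfiable case.* Let $(\lambda_v)$ be the right labels of a labeling that satisfies every edge. Define $\psi(az_v)=\chi(\lambda_va^3)$ on the assigned lines, and $\psi=1$ elsewhere. In particular $\psi(0)=1$. Let $\mathbf\Phi$ have the columns

$$
\boldsymbol\phi_\theta(z)=\psi(z)\,\chi(\theta\cdot z),\qquad\theta\in\Gamma.
$$

Orthogonality of characters gives $\mathbf\Phi^\top\mathbf\Phi=m\mathbf I_m$ and $\mathbf\Phi\mathbf 1_m=m\mathbf e_0$. Since $\boldsymbol\phi_\theta(0)=1$, we have $\boldsymbol\phi_\theta^\top(\mathbf e_0\pm\mathbf e_z)\ge0$.

On the line of $v$, we have $\boldsymbol\phi_\theta(az_v)=\chi(\lambda_va^3+(\theta\cdot z_v)a)$. Therefore

$$
\boldsymbol\phi_\theta^\top\mathbf p_{\alpha,\mathbf s}\ge1-\frac1{2\beta D}\sum_{e=(\alpha,v)}\operatorname{cor}(\mathbf s_v,\lambda_v)\ge0.
$$

The last inequality is invalidity, with $\mu$ taken to be the label of $\alpha$. This proves (ii).

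*Unsatisfiable case.* Fix $\tau$ and $\mathbf v\perp\mathbf e_0$. Let $\mathbf s_v$ be the sign pattern of $\mathbf v$ on the line of $v$, with zeros counted as positive. Let $f$ be the fraction of left vertices at which these patterns are not invalid.

At each such vertex, choose a label $\mu$ with average correlation above $2\beta$. Correlations are at most $1$, so $\operatorname{cor}(\mathbf s_v,\pi_e(\mu))\ge\beta$ on at least a $\beta$ fraction of its edges. Label each right vertex uniformly from $\{\lambda\in\Sigma:\operatorname{cor}(\mathbf s_v,\lambda)\ge\beta\}$, or arbitrarily if this list is empty. By Lemma 5, the expected fraction of satisfied edges is at least $f\beta^3/2$. The value is at most $\beta^4/2$, so $f\le\beta$.

Let $\xi_\alpha=\big(\mathbf p_{\alpha,\mathbf s}^\top(\tau\mathbf e_0+\mathbf v)\big)_-$ where the patterns are invalid, and $\xi_\alpha=0$ elsewhere. Obtain $\mathbf v'$ by clipping each entry of $\mathbf v$ to $[-|\tau|,|\tau|]$.

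Consider the average absolute value of the entries of $\mathbf v'$ on the punctured lines adjacent to $\alpha$, counted with edge multiplicity. It is always at most $|\tau|$. Where the patterns are invalid, the definition of $\xi_\alpha$ bounds it by $2\beta(|\tau|+\xi_\alpha)$. By biregularity, averaging over $\alpha$ weights all assigned lines equally. Adding the unassigned lines gives

$$
\|\mathbf v'\|_1\le4\beta m|\tau|+2\beta m\,\mathbb E_\alpha\xi_\alpha.
$$

Consequently,

$$
\|\mathbf v'\|^2\le|\tau|\,\|\mathbf v'\|_1\le5\beta m\tau^2+\frac{\beta m}{|\mathcal A|}\sum_\alpha\xi_\alpha^2.
$$

Write $\Xi=\|(\mathbf P^\top(\tau\mathbf e_0+\mathbf v))_-\|^2$, so that $\sum_\alpha\xi_\alpha^2\le\Xi$. The columns $\mathbf e_0\pm\mathbf e_z$ contribute at least $\max\{|v_z|-|\tau|,0\}^2$ to $\Xi$, and hence $\|\mathbf v-\mathbf v'\|^2\le\Xi$. Thus

$$
\|\mathbf v\|^2\le10\beta m\tau^2+2\Big(1+\frac{\beta m}{|\mathcal A|}\Big)\Xi.
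$$

Since $10\beta\le\delta$ and $m=O(|\mathcal A|)$, this proves (3). ∎

**Proof of Lemma 2.** Let there be $k'$ prototypes, and let $\mathbf B$ be an orthonormal basis of $\mathbf 1_{k'}^\perp$. Write $\rho=\rho(\mathbf F)$, let $L$ be the loss, and put

$$
\mathbf M=\rho\,\mathbf B(\mathbf F\mathbf B)^+,\qquad\mathbf R=(\mathbf X-\mathbf F\mathbf G^\top)\mathbf H_n,\qquad\mathbf h=\rho\,\bar{\mathbf g}.
$$

Here $+$ denotes the pseudoinverse and $\bar{\mathbf g}$ is the mean membership vector. The row space of $\mathbf M$ is $S=\operatorname{range}(\mathbf F\mathbf B)$, and its nonzero singular values lie in $[1,\kappa]$. Also $\|\mathbf R\|_F^2\le L$, $\mathbf h\succeq0$ and $\sum_jh_j=\rho$.

The columns $\mathbf r_i$ of $\mathbf R$ satisfy $\mathbf x_i-\bar{\mathbf x}=\mathbf F(\mathbf g_i-\bar{\mathbf g})+\mathbf r_i$. Since $\mathbf g_i-\bar{\mathbf g}$ lies in the range of $\mathbf B$, it follows that

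$$
\mathbf M(\mathbf x_i-\bar{\mathbf x})+\mathbf h=\rho\,\mathbf g_i+\mathbf M\mathbf r_i\succeq\mathbf M\mathbf r_i. \tag{7}
$$

Write the part of row $j$ of $\mathbf M$ in block $b$ as $t_{jb}\mathbf e_0+\mathbf v_{jb}$, with $\mathbf v_{jb}\perp\mathbf e_0$. Put $V_j=\sum_b\|\mathbf v_{jb}\|^2$. We bound $\sum_jV_j$ from both sides.

*Lower bound.* For $z\ne0$, let $\mathbf e_{b,z}$ be the corresponding coordinate vector of block $b$. By (i), $2\mathbf e_{b,z}=\mathbf x_i-\mathbf x_{i'}$ for a pair of samples, and these pairs are disjoint. As $\mathbf F(\mathbf g_i-\mathbf g_{i'})\in S$,

$$
\|\mathbf M\mathbf e_{b,z}\|^2\ge1-\operatorname{dist}(\mathbf e_{b,z},S)^2\ge1-\tfrac12\big(\|\mathbf r_i\|^2+\|\mathbf r_{i'}\|^2\big).
$$

Summing, and using $T\le k/8$ and $L\le k/4$, gives

$$
\sum_jV_j\ge k-T-L/2\ge3k/4. \tag{8}
$$

*Upper bound.* Put $\bar t_j=\frac1T\sum_bt_{jb}$ and $\tau_{jb}=t_{jb}-\bar t_j+h_j$. Then

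$$
\sum_b\tau_{jb}^2\le\sum_bt_{jb}^2+Th_j^2.
$$

The mean $\bar{\mathbf x}$ equals $\mathbf e_0/T$ in every block. So, for the sample $\mathbf p$ in block $b$, entry $j$ on the left of (7) is $\mathbf p^\top(\tau_{jb}\mathbf e_0+\mathbf v_{jb})$. By (7), its negative part is at most the absolute value of the corresponding entry of $\mathbf M\mathbf R$. Applying (3) in every block gives

$$
V_j\le A_j+\delta kh_j^2,\qquad\text{where }A_j=\delta m\sum_bt_{jb}^2+C\sum_i(\mathbf M\mathbf R)_{ji}^2.
$$

Each row of $\mathbf M$ has norm at most $\kappa$, so also $V_j\le\kappa^2$. Since $A_j\ge0$, and a minimum is at most a geometric mean,

$$
V_j\le A_j+\min\{\kappa^2,\delta kh_j^2\}\le A_j+\kappa\sqrt{\delta k}\,h_j=A_j+\tfrac12\sqrt k\,h_j.
$$

The numbers $t_{jb}$ fill $T$ columns of $\mathbf M$, each of norm at most $\kappa$. Hence

$$
\sum_jA_j\le\delta m\kappa^2T+C\kappa^2L\le k/2.
$$

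Together with (8), this gives $3k/4\le k/2+\rho\sqrt k/2$, that is, $\rho\ge\sqrt k/2$. ∎

**Lemma 3.** *Let $Z\subset\mathbb R^\ell$ be an origin-symmetric convex body, and let $\mathbf z$ be standard Gaussian. With probability at least $1/22$, every maximizer of $\mathbf z^\top\mathbf v$ over $Z$ has norm $\Omega\big(\sqrt\ell\,\operatorname{vol}(Z)^{1/\ell}\big)$.*

*Proof.* Let $H=\max_{\mathbf v\in Z}\mathbf z^\top\mathbf v$ and $R=\max_{\mathbf v\in Z}\|\mathbf v\|$. Urysohn's inequality says that the ball minimizes mean width at fixed volume. Hence $\mathbb EH=\Omega(\ell\operatorname{vol}(Z)^{1/\ell})$.

By symmetry, $\mathbb EH\ge R\sqrt{2/\pi}$. The Gaussian Poincaré inequality gives $\operatorname{Var}H\le R^2$, so $\mathbb EH^2\le(1+\pi/2)(\mathbb EH)^2$. By the Paley–Zygmund inequality, $H\ge\mathbb EH/2$ with probability at least $1/11$. By Markov's inequality, $\|\mathbf z\|^2>22\ell$ with probability at most $1/22$. A maximizer has norm at least $H/\|\mathbf z\|$, which proves the claim. ∎

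**Lemma 4.** *For every $\nu>0$ there are a finite alphabet $\Sigma$, an integer $D$, and a polynomial-time reduction from 3SAT formulas of size $N$ to Label Cover instances with $N^{1+o(1)}$ edges, left degree $D$ and right degree $D^2$. Satisfiable formulas give value $1$, and unsatisfiable formulas give value at most $\nu$.*

*Proof.* For biregular graphs with unspecified degrees, this is the theorem of Moshkovitz and Raz [20], in the form stated in [21, Theorem 10]. Apply it with soundness $\nu/3$.

We reduce the degrees by the standard expander argument. Put $\zeta=\nu/(3\sqrt{|\Sigma|})$. For a constant $D$, one can efficiently construct $D$-regular multigraphs on any number of vertices whose nontrivial normalized eigenvalues are at most $\zeta$ in absolute value. For example, add loops to the expanders used in [22] and take powers.

To split a vertex, put such a graph on its incident edges. Create one copy of the vertex for each incident edge, and give that copy the $D$ neighboring edges with their constraints. Satisfiability is preserved.

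Fix the labels on the opposite side. For each label, the fraction of edges it satisfies at a random copy has the original fraction as its mean, and has variance at most $\zeta^2$. The expected maximum over labels thus exceeds the original maximum by at most $\zeta\sqrt{|\Sigma|}=\nu/3$. Splitting all right vertices and then all left vertices gives the stated degrees and value. ∎

**Lemma 5.** *Let $q$ be a power of two with $(2\sqrt q+1)/(q-1)\le\beta^2/2$. For every sign pattern $\mathbf s$, at most $2/\beta^2$ elements $\lambda\in\mathbb F_q$ have $\operatorname{cor}(\mathbf s,\lambda)\ge\beta$.*

*Proof.* This is the usual Johnson bound argument. Weil's bound [23, Theorem 5.38] gives

$$
\Big|\sum_{a\in\mathbb F_q}\chi(\lambda a^3+\omega a)\Big|\le2\sqrt q\qquad\text{for }(\lambda,\omega)\ne(0,0).
$$

So words in (6) with different $\lambda$ have normalized inner product at most $\beta^2/2$ in absolute value.

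Suppose $J$ elements qualify. For each, choose a maximizing word, signed to correlate positively with $\mathbf s$. Cauchy–Schwarz applied to $\mathbf s$ and the sum of these words gives $J^2\beta^2\le J+J^2\beta^2/2$. Hence $J\le2/\beta^2$. ∎

**Lemma 6 (Ball and Pajor [17]).** *There is an absolute constant $c_1>0$ such that, for all $p\ge2$ and all vectors $\mathbf a_1,\dots,\mathbf a_J$ spanning $\mathbb R^\ell$,*

$$
\operatorname{vol}\{\mathbf v:|\mathbf a_j^\top\mathbf v|\le1\text{ for all }j\}^{1/\ell}\ge\frac{c_1}{\sqrt p}\Big(\frac1\ell\sum_j\|\mathbf a_j\|^p\Big)^{-1/p}.
$$
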